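# How Many Networks Fit on a Line? Exact Limits of the Linear Combination Approach to Implicit Neural Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear combination approach to Implicit Neural Representation (INR) stores $N$ weight vectors and recovers $M$ images from fixed combinations of them. This work asks when $M$ given networks can be stored in this way without loss at any resolution, if the storing network has the same depth and may be arbitrarily wide. With $l$ hidden layers, two weight vectors can store any $l+2$ tanh networks, but almost no collection of $l+3$. The limit is also $l+2$ for sigmoid and SiLU. It is $2^{l+1}$ for the Gaussian, and there is no limit for sine or ReLU. For tanh and Gaussian networks and every $N$, we characterize the affine combinations that can store all collections. The obstruction is an analogue of the Dehn invariant, and it depends on the arithmetic of the coefficients: rational coefficients can store more networks than random real ones. We also determine the width needed by sine networks up to a factor of about two, and the rate at which the weights must diverge when exact storage is impossible.

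**Index Terms**—Implicit Neural Representation (INR), linear combination of weights, model merging, identifiability, Dehn invariant.

## I. Introduction

An INR describes an image by a network that maps coordinates to intensities [1]. The weights serve as a code for the image [2], and the image can be rendered at any resolution. Sine and Gaussian activations are both used for this purpose [1], [3].

Sanjeet *et al.* [4] trained $N$ weight vectors so that $M$ prescribed combinations of them reproduce $M$ images. In their first examples, two networks draw two symbols and the average of their weights draws a sailboat. They went on to place up to 128 images on one segment in the weight space of a sine network. Their analysis bounds the training error under a Polyak–Łojasiewicz condition. It does not determine which collections of images a segment can contain.

Earlier results on affine slices of weight space suggest that width removes every restriction. Czarnecki *et al.* [5] showed that such slices approximate any low-dimensional loss pattern. Dwaracherla *et al.* [6] showed that linearly generated weights approximate essentially any distribution of functions on a finite domain, and Zhang [7] obtained sharp approximation rates for affinely generated weights. These results all concern approximation. Exact equality has been studied for pairs of networks: Fefferman [8] and Vlačić and Bölcskei [9] determined when two tanh networks compute the same function.

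To our knowledge, the following question has not been asked: *which coefficients allow any $M$ given networks to be recovered exactly as linear combinations of $N$ weight vectors?* We answer it for tanh, sigmoid, Gaussian, sine and ReLU networks of every depth. The answer shows that the choice of activation in [4] matters, since for tanh there is a limit that no width can overcome.

Our obstruction is modeled on Dehn's invariant for dissections of polyhedra [10]. Our construction uses a truncated logarithm, as in McMullen's polytope algebra [11]. Field embeddings, which appear in our criterion, play a similar role in the theory of linear functional equations [12].

Section II formulates the problem, and Section III proves the main theorem. Section IV applies it to the architectures of [4] and treats width and finite pixel grids. Section V concludes.

## II. Proposed Formulation

Two observations motivate the formulation. Consider a line $w(t)=(1-t)\theta_1+t\theta_2$ in the weight space of a tanh network with $l$ hidden layers.

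First, each of the $l+1$ weight matrices of a subnetwork can be multiplied by an affine function of $t$. The subnetwork can thus be left unchanged at one point and made constant at $l+1$ others. Placing such subnetworks side by side, and correcting the constants, stores $l+2$ networks.

Second, the product of the weight matrices is a polynomial of degree at most $l+1$ in $t$. We will see that this product is determined by the function that the network computes. Its values at $l+2$ points therefore determine it everywhere. For example, no line in the weight space of a tanh network with one hidden layer passes, at four distinct points, through the functions $0,0,0$ and $\tanh x$.

Other activations allow more. If $\sigma$ is even, then $\sigma(p+q)-\sigma(p-q)$ vanishes whenever either $p$ or $q$ does, so each layer can double the number of zeros.

To treat the general case, regard an image as a real function on $\Omega=[-1,1]^2$. Color channels can be handled by parallel subnetworks. For an activation $\sigma$, set
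$$V_1=\operatorname{span}\{1,x,y\},\qquad V_{k+1}=\operatorname{span}\{1,\ \sigma(z):z\in V_k\}.$$
Then $V_{l+1}$ consists of the functions computed by fully connected networks with $l\ge1$ hidden layers and a linear output. As in [4], image $i$ uses the weights
$$w_i=\sum_{j=1}^N\alpha_{ij}\theta_j,\qquad 1\le i\le M,$$
where $\alpha$ is a fixed real matrix with rows $\alpha_i$, and $M\ge2$.

A tuple $(f_1,\dots,f_M)\in V_{l+1}^M$ is *representable* if, for some width and some $\theta_1,\dots,\theta_N$, the network with $l$ hidden layers and weights $w_i$ computes $f_i$ for every $i$. The matrix $\alpha$ is *universal* if every tuple is representable. The *capacity* is the largest $M$ for which a universal $M\times N$ matrix exists.

Let $\mathcal A\subset\mathbb R^M$ be the column space of $\alpha$. Across the $M$ images, each scalar weight is an arbitrary element of $\mathcal A$. The tuples available as preactivations in layer $k$ therefore form the spaces
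$$\Lambda_1=\{(a_ix+b_iy+c_i)_i: a,b,c\in\mathcal A\},$$
$$\Lambda_{k+1}=\mathcal A+\operatorname{span}\{(a_i\sigma(z_i))_i: a\in\mathcal A,\ z\in\Lambda_k\}.\tag{1}$$
The representable tuples are exactly the elements of $\Lambda_{l+1}$.

## III. Capacity Analysis

We make two assumptions throughout. Both hold in the experiments of [4].

**Assumption 1 (Affine Combinations).** The rows of $\alpha$ are distinct, and each sums to one.

**Assumption 2 (Activation).** The function $\sigma$ is continuous and is not a polynomial.

Let $K$ be the field generated over $\mathbb Q$ by the entries of $\alpha$. For $D\ge1$, consider the following condition.

> $(\star_D)$ For all field embeddings $\rho_1,\dots,\rho_D:K\to\mathbb C$, the $M$ tensors $\rho_1(\alpha_i)\otimes\cdots\otimes\rho_D(\alpha_i)\in(\mathbb C^N)^{\otimes D}$ are linearly independent.

For rational $\alpha$, this says that polynomials of degree at most $D$ can take arbitrary values at the points $\alpha_i$.

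**Theorem 1 (Universality of Linear Combinations).**

- **Sufficiency.** For every $\sigma$, condition $(\star_{l+1})$ implies that $\alpha$ is universal. For even $\sigma$, the weaker condition $(\star_{2^{l+1}-1})$ suffices.
- **Necessity.** For tanh and the logistic sigmoid, $\alpha$ is universal if and only if $(\star_{l+1})$ holds. For the Gaussian $e^{-z^2}$, it is universal if and only if $(\star_{2^{l+1}-1})$ holds. For SiLU, $z/(1+e^{-z})$, universality requires the tensors $\alpha_i^{\otimes(l+1)}$ to be linearly independent.
- **Unlimited capacity.** For sine and ReLU, every $\alpha$ is universal.

*Proof.* We first record some elementary facts and restate $(\star_D)$. We then prove the three parts in order.

**Elementary Facts:** By Assumption 1, $\mathcal A$ contains the constant vectors and a vector $t$ with distinct entries. By (1), we have $(a_iv)_i\in\Lambda_k$ for all $a\in\mathcal A$ and $v\in V_k$. Consequently, for $i\ne j$ and $v\in V_k$,
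$$\text{some } z\in\Lambda_k \text{ has } z_i=v \text{ and } z_j=0.\tag{2}$$

The functions $s\mapsto\sigma(bs+c)$ span a dense subspace of the continuous functions on any compact interval [13]. Evaluating them at the entries of $t$ gives
$$\operatorname{span}\{(\sigma(a_i))_i:a\in\mathcal A\}=\mathbb R^M.\tag{3}$$
Thus $M$ neurons with zero incoming weights can supply any tuple of constants to the next layer. In particular, $\mathbb R^M\subset\Lambda_k$ for $k\ge2$.

**Restatement of the Condition:** Let $\mathcal R_D=\mathbb R\otimes_{\mathbb Q}\cdots\otimes_{\mathbb Q}\mathbb R$, with $D$ factors. Let $\mathcal A_D\subset\mathcal R_D^M$ be the additive group generated by the tuples
$$\big(a^{(1)}_i\otimes\cdots\otimes a^{(D)}_i\big)_i,\qquad a^{(1)},\dots,a^{(D)}\in\mathcal A.$$
This is the $\mathcal R_D$-module spanned by the columns of the $M\times N^D$ matrix with entries $\alpha_{ij_1}\otimes\cdots\otimes\alpha_{ij_D}$. These entries lie in the subring $S=K\otimes_{\mathbb Q}\cdots\otimes_{\mathbb Q}K$. Since $\mathcal R_D$ is a nonzero free $S$-module, the matrix is surjective over $\mathcal R_D$ if and only if it is surjective over $S$.

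Surjectivity over $S$ means that the $M\times M$ minors generate the unit ideal. Equivalently, the matrix has rank $M$ modulo every maximal ideal. The residue fields of $S$ are countable and of characteristic zero, so they embed in $\mathbb C$. Ring homomorphisms $S\to\mathbb C$ correspond to $D$-tuples of embeddings of $K$. Hence
$$(\star_D)\iff\mathcal A_D=\mathcal R_D^M.\tag{4}$$

**Sufficiency:** Take $r=1$, or $r=2$ if $\sigma$ is even, and set
$$D_1=1,\qquad D_{k+1}=rD_k+1.$$
Thus $D_{l+1}$ is $l+1$ or $2^{l+1}-1$. Call a map $\varphi:\mathbb R^D\to V_k$ *admissible* if it is additive in each variable and
$$\big(\varphi(a^{(1)}_i,\dots,a^{(D)}_i)\big)_i\in\Lambda_k\quad\text{for all }a^{(1)},\dots,a^{(D)}\in\mathcal A.\tag{5}$$

We claim that *the values of admissible maps in $D_k$ variables generate $V_k$ as an additive group.* This implies sufficiency. An admissible map induces an additive map $\mathcal R_D\to V_{l+1}$ which, applied entrywise, sends $\mathcal A_D$ into $\Lambda_{l+1}$. Under (4), any of its values can therefore be placed in one position of a representable tuple, with zeros elsewhere.

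For $k=1$, the maps $c\mapsto cv$ with $v\in V_1$ prove the claim. Assume it holds for $k$. Let $G$ be the real group algebra of the additive group $V_k$, with basis $[v]$ and product $[v][v']=[v+v']$. Let $I$ be the ideal spanned by the elements $[v]-1$. Define a linear map $\pi:G\to V_{k+1}$ by $\pi[v]=\sigma(v)$.

The tuples $([z_i])_i$ with $z\in\Lambda_k$ span a unital subalgebra $\mathcal E$ of $G^M$. By (1),
$$(a_i\pi(g_i))_i\in\Lambda_{k+1}\qquad(a\in\mathcal A,\ g\in\mathcal E).\tag{6}$$

Put $m=M-1$. Fix $i$ and elements $v_j\in V_k$ for $j\ne i$. By (2), there are $z^{(j)}\in\Lambda_k$ with $z^{(j)}_i=v_j$ and $z^{(j)}_j=0$. The product of the $m$ tuples $([z^{(j)}_h]-1)_h$ equals $\prod_{j\ne i}([v_j]-1)$ in position $i$ and zero elsewhere. Such products span $I^m$, so $\mathcal E$ contains every tuple with entries in $I^m$. By (3) and (6), the subspace $U=\pi(I^m)+\mathbb R$ satisfies
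$$U^M\subset\Lambda_{k+1}.\tag{7}$$

It remains to work modulo $U$. Define
$$\operatorname{Log}v=\sum_{s=1}^{m-1}\frac{(-1)^{s+1}}{s}([v]-1)^s.$$
Modulo $I^m$, the usual power series identities show that $\operatorname{Log}$ is additive and that
$$[v]\equiv\sum_{s=0}^{m-1}\frac{(\operatorname{Log}v)^s}{s!}.$$
If $\sigma$ is even, then $\pi[v]=\frac12\pi([v]+[-v])$, and the odd powers cancel. In either case, $V_{k+1}/U$ is spanned by the elements $\pi((\operatorname{Log}v)^s)$ with $s\ge r$.

By the induction hypothesis and the additivity of $\operatorname{Log}$, the group $V_{k+1}/U$ is then generated by the values of the maps
$$\varphi(c_0,c^{(1)},\dots,c^{(s)})=c_0\,\pi\Big(\prod_{j=1}^s\operatorname{Log}\varphi_j(c^{(j)})\Big),\qquad s\ge r,$$
where each $\varphi_j:\mathbb R^{D_k}\to V_k$ is admissible. Since $\operatorname{Log}v$ is a polynomial in $[v]$, (6) shows that $\varphi$ satisfies (5). Moreover, $\varphi$ is additive in each variable modulo $U$.

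Choose a linear projection $Q$ of $V_{k+1}$ with kernel $U$. Then $Q\varphi$ is additive in each variable. It differs from $\varphi$ by elements of $U$, so it still satisfies (5), by (7). It is therefore admissible in $sD_k+1\ge D_{k+1}$ variables. Fixing the surplus variables preserves admissibility, because $\mathcal A$ contains the constants.

Finally, each $u\in U$ is a value of the map $c\mapsto(\prod_jc_j)u$, which is admissible by (7). This proves the claim.

**Independence of Neurons:** Let $z_1,\dots,z_m\in V_k$ be nonconstant and distinct up to sign, with $m$ now arbitrary. Necessity rests on two statements.

(a) For tanh and the Gaussian, $1,\sigma(z_1),\dots,\sigma(z_m)$ are linearly independent.

(b) For SiLU, the functions $1,x,y$ and $z_u\tanh(z_u/2)$, $1\le u\le m$, are linearly independent.

For tanh, (a) is a form of the identifiability theorem of [9]. We give a proof that also covers (b). It uses Ax's theorem [14, Thm. 3]: if analytic functions $\zeta_1,\dots,\zeta_q$ are $\mathbb Q$-linearly independent modulo constants, then
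$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta_1,\dots,\zeta_q,e^{\zeta_1},\dots,e^{\zeta_q})\ge q+\operatorname{rank}(\text{Jacobian of }\zeta).$$

List $x$ and $y$, followed by all preactivations used to compute the $z_u$, in order of layer and ending with the $z_u$. Select greedily a $\mathbb Q$-basis of their span modulo constants. Dividing it by a suitable integer gives $\zeta_1,\dots,\zeta_q$ such that every listed function is an integer combination of the $\zeta_j$ plus a real constant.

Put $E_j=e^{\zeta_j}$ and $F_j=\mathbb R(x,y,E_1,\dots,E_j)$. Since $\sigma(z)$ is rational in $z$ and $e^z$, induction gives $\zeta_j\in F_{j-1}$. The Jacobian has rank two, so Ax's theorem makes $x,y,E_1,\dots,E_q$ algebraically independent.

The functions in question have the form $b_u\,(1-2/(1+e^{\kappa z_u}))$. Here $(b_u,\kappa)=(1,2)$ for tanh, and $(b_u,\kappa)=(z_u,1)$ for SiLU. Suppose that a combination of them with nonzero coefficients $c_u$ is affine. Let $j$ be the largest index for which $\zeta_j$ occurs in some $z_u$, and let $J$ be the set of those $u$.

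After changing signs, $e^{\kappa z_u}=\mu_uE_j^{p_u}$ for $u\in J$. Here $p_u\ge1$ is an integer, $\mu_u\in F_{j-1}$ is a positive function, and the pairs $(p_u,\mu_u)$ are distinct. All the $b_u$, and all terms with $u\notin J$, lie in $F_{j-1}$. Since $E_j$ is transcendental over $F_{j-1}$, the rational function
$$\sum_{u\in J}\frac{c_ub_u}{1+\mu_uT^{p_u}}$$
does not depend on $T$. It vanishes at infinity, so it is zero.

Evaluate its coefficients at a point of $\Omega$ where the $b_u$ are nonzero and the pairs $(p_u,\mu_u)$ remain distinct. If $p_u$ is maximal, then $T=\mu_u^{-1/p_u}e^{\mathrm i\pi/p_u}$ is a pole of term $u$ and of no other term. This contradiction proves both cases.

For the Gaussian we use Borel's theorem [15]: exponentials of entire functions whose pairwise differences are nonconstant are linearly independent. It extends to $\mathbb C^2$ by restriction to a generic line. All elements of $V_k$ are entire. Borel's theorem also shows that a zero-free function in the complex span of $V_{k+1}$ is a constant multiple of $e^{-p^2}$ for some $p\in V_k$.

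To prove (a), it suffices to show that $z^2-z'^2$ is nonconstant whenever $z,z'\in V_k$, $z$ is nonconstant, and $z'\ne\pm z$. Otherwise $(z-z')(z+z')$ is a nonzero constant, and both factors are zero-free and nonconstant. Hence $k\ge2$, and the factors are multiples of $e^{-p^2}$ and $e^{-q^2}$ with $p,q\in V_{k-1}$ nonconstant.

It follows that $p^2+q^2$ is a positive constant. Thus $p+\mathrm iq$ is zero-free on $\mathbb C^2$ and has constant modulus on $\mathbb R^2$. It is either affine or a multiple of $e^{-s^2}$ with $s$ real on $\mathbb R^2$. In both cases it is constant, which is a contradiction.

**Necessity:** Take $r=1$ for tanh and $r=2$ for the Gaussian. Define $\Delta_k:V_k\to\mathcal R_{D_k}$ by $\Delta_1(ax+by+c)=a$ and
$$\Delta_{k+1}\Big(c+\sum_ua_u\sigma(z_u)\Big)=\sum_ua_u\otimes\Delta_k(z_u)^{\otimes r}.\tag{8}$$
By (a), any two expressions for the same function reduce to a common one by three operations: collecting equal terms, using $\sigma(-z)=(-1)^r\sigma(z)$, and absorbing terms with constant $z_u$ into $c$. If $\Delta_k$ is additive and vanishes on constants, none of these changes (8). By induction, every $\Delta_k$ is well defined and has these two properties.

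By (1), $\Delta_k$ maps $\Lambda_k$ entrywise into $\mathcal A_{D_k}$. Let $f_*=\sigma\circ\cdots\circ\sigma(x)$, with $l$ compositions. Then $\Delta_{l+1}(f_*)=1\otimes\cdots\otimes1$. If $\alpha$ is universal, every tuple $(0,\dots,f_*,\dots,0)$ is representable. The module $\mathcal A_{D_{l+1}}$ then contains the standard basis, and (4) gives $(\star_{D_{l+1}})$.

The logistic sigmoid equals $(1+\tanh(z/2))/2$, so it has the same spaces $V_k$ and $\Lambda_k$ as tanh.

For SiLU, $\sigma(z)=z/2+(z/2)\tanh(z/2)$. Hence every $f\in V_k$ is an affine function plus a combination of functions $z\tanh(z/2)$ with $z$ nonconstant. By (b), the coefficient $\delta(f)$ of $x$ is well defined. It is linear in $f$ and satisfies $\delta(\sigma(z))=\delta(z)/2$.

Thus $\delta$ maps $\Lambda_{l+1}$ into the span of the entrywise products of $l+1$ vectors from $\mathcal A$. Since $\delta(f_*)\neq0$, universality forces that span to be $\mathbb R^M$. This is the stated independence.

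**Unlimited Capacity:** It suffices to place $\sigma(v)$, for any $v\in V_l$, in one position with constants elsewhere. For sine, use
$$\tfrac12\sin(v+a_i)+\tfrac12\sin(v-a_i)=\cos(a_i)\sin v,\qquad a\in\mathcal A,\tag{9}$$
and apply (3) to the cosine.

For ReLU, fix a position $j$, a small $\epsilon>0$, and a large $\lambda$. Since $v$ is bounded on $\Omega$, the function
$$\sigma\big(v+\lambda(t_i-t_j)\big)-\sigma\big(v+\lambda(t_i-t_j-\epsilon)\big)$$
equals $\sigma(v)$ for $i=j$ and is constant for $i\ne j$. ∎

**Corollary 1 (Capacity).** Let $D=l+1$ for tanh, sigmoid and SiLU, and let $D=2^{l+1}-1$ for the Gaussian. The capacity is
$$\binom{N-1+D}{D}.$$
For larger $M$ and any $\alpha$, almost every $M$-tuple of networks of a given width is not representable. If $N=2$, then $\alpha$ is universal if and only if $M\le D+1$.

*Proof.* The tensors $\alpha_i^{\otimes D}$ lie in the space of symmetric tensors, which has the stated dimension. Such powers of rational vectors with coordinate sum one span that space. Theorem 1 gives the capacity.

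For larger $M$ there is a nontrivial relation $\sum_ic_i\alpha_i^{\otimes D}=0$. Let $\delta$ be as above for SiLU. Otherwise, let it be $\Delta_{l+1}$ followed by multiplication of the tensor factors. Every representable tuple satisfies $\sum_ic_i\delta(f_i)=0$, which is a nontrivial polynomial equation in the weights of the given networks.

Finally, suppose that any $N$ or fewer rows are independent and that $M\le D(N-1)+1$. Fix $i$, and split the other rows into $D$ groups of size at most $N-1$. On tensor factor $k$, choose a linear functional that vanishes on the $\rho_k$-image of group $k$ but not on $\rho_k(\alpha_i)$. The product of these functionals isolates tensor $i$, so $(\star_D)$ holds. For $N=2$, the hypothesis on the rows follows from Assumption 1. ∎

**Corollary 2 (Rational and Random Coefficients).** Let $\sigma=\tanh$ and $l=1$. Suppose that the entries in the first $N-1$ columns of $\alpha$ are algebraically independent, as they are for almost every $\alpha$. Then $\alpha$ is universal if and only if $M\le2N-1$. In contrast, rational coefficients attain $M=N(N+1)/2$.

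*Proof.* The last paragraph of the preceding proof gives sufficiency. Deleting rows preserves universality, so it remains to exclude $M=2N$. We use the classical Gale transform. Take real $N\times N$ matrices $P,P',Z$ whose entries are jointly algebraically independent, and put
$$B=\begin{pmatrix}P\\ ZP\end{pmatrix},\qquad B'=\begin{pmatrix}-Z^\top P'\\ P'\end{pmatrix}.$$
The entries of $B$ determine $P$ and $Z$ rationally, so they are algebraically independent. The same holds for $B'$.

Divide the rows of $B$ and $B'$ by their sums $s_i$ and $s_i'$, obtaining $\beta_i$ and $\beta_i'$. Each normalized matrix has algebraically independent entries in its first $N-1$ columns. Hence there are embeddings with $\rho_1(\alpha_i)=\beta_i$ and $\rho_2(\alpha_i)=\beta_i'$ for all $i$. But
$$\sum_is_is_i'\,\beta_i\otimes\beta_i'=B^\top B'=0,$$
so $(\star_2)$ fails. ∎

**Remark 1 (Interpretation of the Role of the Activation).** The invariant (8) replaces the activation by the lowest nonconstant power with the same symmetries: $z$ for tanh and $z^2$ for the Gaussian. The resulting expression has degree $D$ in the weights, and this degree limits interpolation. No nonconstant power has the periodicity of sine, which is what (9) exploits.

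**Remark 2 (Interpretation of the Role of the Coefficients).** For $N=2$, neither the spacing nor the order of the points affects universality. For $N\ge3$, even their arithmetic matters. With three weight vectors, any six rational points not on a conic can store any six tanh networks with one hidden layer. Almost every choice of six real points cannot.

## IV. Benchmarking

This section applies the analysis to the settings of [4]. No networks were trained.

### A. Kodak, CIFAR-10, and ImageNet Architectures

Table I lists the capacity of two weight vectors at the depths used in [4]. The reconstructions there are lossy and use sine activations. At those depths and collection sizes, no tanh network could store every collection exactly.

**Table I. Capacity for $N=2$ at unlimited width.**

| Dataset | $l$ | Largest $M$ in [4] | tanh, sigmoid, SiLU | Gaussian | Sine, ReLU |
|---|---|---|---|---|---|
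| Kodak | 8 | 24 | 10 | 512 | $\infty$ |
| CIFAR-10 | 4 | 128 | 6 | 32 | $\infty$ |
| ImageNet | 7 | 96 | 9 | 256 | $\infty$ |

### B. Width Required by Sine Networks

Counting parameters suggests that $M$ networks of width $n$ should fit at width about $n\sqrt{M/N}$. Exact storage requires more.

**Theorem 2 (Width of Exact Storage).** Let $\sigma=\sin$, $l\ge2$ and $M\ge N$. Suppose that any $N$ rows of $\alpha$ are independent.

- **Upper bound.** Any $M$ networks of width $n$ are representable at width $2n\lceil M/N\rceil+M$.
- **Lower bound.** For almost every such collection, every representation has width at least $nM/N$.

*Proof.* **Upper Bound:** Divide the images into $\lceil M/N\rceil$ groups of size at most $N$. Each group receives a subnetwork of width $n$ whose weights, chosen in $\mathcal A$, interpolate the given weights on that group.

Replace each neuron $\sin z$ in its last hidden layer by the pair $\frac12\sin(z+\phi_i)+\frac12\sin(z-\phi_i)$. Take $\phi_i=0$ inside the group and $\phi_i=\pi/2$ outside it. By (3), $M$ constant neurons in layer $l-1$ supply all these phases. Another $M$ in layer $l$ supply the output biases.

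**Lower Bound:** Each $f\in V_{k+1}$ can be written as $c+\sum_uA_u\sin z_u$, where $A_u\ne0$ and all $z_u$ and $z_u\pm z_v$ ($u\neq v$) are nonconstant. By Borel's theorem, $f$ determines the $z_u$ up to order, signs and additive constants. We may therefore define
$$S_1(z)=\{|\partial z/\partial x|\},\qquad S_{k+1}(f)=\bigcup_uS_k(z_u).$$

For any network computing $f$, the set $S_{l+1}(f)$ is contained in the set of absolute values of its first-layer $x$-weights. The two sets are equal if all weights are nonzero and no two rows of a weight matrix agree up to sign. Indeed, induction then shows that the preactivations in each layer, and their pairwise sums and differences, are nonconstant.

Suppose that $M$ such networks are represented at width $n'$. Each first-layer $x$-weight of network $i$ equals $\pm\sum_j\alpha_{ij}\xi_{uj}$ for some $u\le n'$, where the $\xi_{uj}$ are the stored first-layer $x$-weights. The $Mn$ given $x$-weights thus lie in a finite union of subspaces of dimension at most $Nn'$. This union has measure zero if $Nn'<Mn$. ∎

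At constant width across layers and for large $n$, exact storage therefore takes at least about $M/N$ times as many parameters as keeping the networks separately.

### C. Reconstruction on Finite Pixel Grids

Let $\mathcal L(\Theta)$, with $\Theta=(\theta_1,\dots,\theta_N)$, be the training loss of [4]. It is a positively weighted sum of the $M$ mean squared errors on an $H\times W$ pixel grid. Unattained infima and divergent training are known in other settings [16], [17]. Here the rate of divergence can be determined.

**Theorem 3 (Cost of Approximate Storage).** Let $\sigma$ be tanh with $r=1$, or the Gaussian with $r=2$. Let $f_1,\dots,f_M$ be networks of width $n_0$ that form a non-representable tuple. Fix a width $n\ge M(n_0+1)$. Then the following hold whenever $H$ and $W$ are sufficiently large.

- **Size of the weights.** There are constants $C,c>0$ such that, for all large $R$,
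$$e^{-CR^r}\le\varepsilon(R):=\min_{\|\Theta\|_\infty\le R}\mathcal L(\Theta)\le e^{-cR^r}.$$
- **Speed of training.** For tanh, let $\eta>0$ and let $(\Theta_k)$ satisfy the descent condition $\mathcal L(\Theta_k)-\mathcal L(\Theta_{k+1})\ge\eta\|\Theta_{k+1}-\Theta_k\|_2^2$. Then $\limsup_k k\,\mathcal L(\Theta_k)>0$.

*Proof.* **Upper Bound:** Place the $M$ networks side by side. Add $\lambda(t_i-t_j)$ to the biases in the last hidden layer of network $j$, where $i$ is the image index. For $i=j$ nothing changes. For $i\ne j$, those neurons are within $e^{-c'\lambda^r}$ of constants when $\lambda$ is large. By (3), $M$ further neurons cancel the constants. All weights are $O(\lambda)$.

**Lower Bound:** The real exponential field $\mathbb R_{\exp}$ is o-minimal [18]. Consequently, there is a bound, uniform in $\Theta$, on the number of isolated zeros of a reconstruction error along any horizontal or vertical line. The errors are analytic. An error that vanishes on a sufficiently large grid therefore vanishes on each grid row, and then on every vertical line. Since the tuple is not representable, $\mathcal L$ has no real zero.

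We use the ordered field $\mathbb T$ of logarithmic-exponential series [19], which has the following properties.

- It is an elementary extension of $\mathbb R_{\exp}$ and contains an element $X$ larger than every real number.
- Its elements are series over an ordered group of monomials, and it is closed under truncation.
- If $z=z_++z_0+z_-$ is the decomposition into purely infinite, real and infinitesimal parts, then $e^z=e^{z_+}e^{z_0}\sum_kz_-^k/k!$, and $e^{z_+}$ is a monomial.

Suppose that the lower bound fails. By o-minimality, for each integer $C$ we have $\varepsilon(R)<e^{-CR^r}$ for all large $R$. By transfer, there is a $\Theta$ over $\mathbb T$ with $\|\Theta\|_\infty\le X$ and $\mathcal L(\Theta)<e^{-CX^r}$ for every integer $C$.

Let $\Gamma$ be the convex group of monomials that lie between $e^{-CX^r}$ and $e^{CX^r}$ for some integer $C$. Let $\mathcal O$ be the ring of series bounded in absolute value by an element of $\Gamma$. Deleting all monomials smaller than every element of $\Gamma$ defines a ring homomorphism $\tau:\mathcal O\to\mathcal O$ that fixes $\mathbb R$.

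If $z=O(X^r)$, then all monomials of $e^{\tau z}$ lie in $\Gamma$, and $e^{z-\tau z}-1\in\ker\tau$. Hence $\tau(e^z)=e^{\tau z}$.

Every preactivation $z$ is $O(X)$, because $|\sigma|\le1$. Also, $1+e^{2z}$ is a unit of $\mathcal O$. Thus $\tau(\sigma(z))=\sigma(\tau z)$ at every neuron, and
$$\mathcal L(\tau\Theta)=\tau(\mathcal L(\Theta))=0.$$
By transfer, $\mathcal L$ has a real zero, which is a contradiction.

**Speed of Training:** The Cauchy–Schwarz inequality gives $\|\Theta_{2k}-\Theta_k\|_2^2\le k\,\mathcal L(\Theta_k)/\eta$. If $k\,\mathcal L(\Theta_k)\to0$, then $\|\Theta_{2^j}\|_2=o(j)$. The lower bound then gives $\mathcal L(\Theta_{2^j})\ge e^{-o(j)}$, contradicting $2^j\mathcal L(\Theta_{2^j})\to0$. ∎

The obstruction thus does not prevent accurate lossy reconstruction. It does leave the training problem without a minimizer, although each image alone can be fitted exactly.

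## V. Conclusion and Future Work

This work determined how many given networks can be recovered exactly from linear combinations of $N$ weight vectors. A line holds $l+2$ tanh, sigmoid or SiLU networks, $2^{l+1}$ Gaussian networks, and any number of sine or ReLU networks. For tanh and Gaussian networks, one algebraic condition characterizes the universal coefficients for every $N$ and every depth.

Several questions remain. For GELU and softplus, Theorem 1 gives only the sufficient condition. The largest $M$ for random real coefficients is open when $N\ge3$ and $l\ge2$. We have also not optimized the width of the general construction, or closed the gap in Theorem 2.

## References

[1] V. Sitzmann, J. Martel, A. Bergman, D. Lindell, and G. Wetzstein, "Implicit neural representations with periodic activation functions," *NeurIPS*, 2020.

[2] E. Dupont, A. Goliński, M. Alizadeh, Y. W. Teh, and A. Doucet, "COIN: Compression with implicit neural representations," arXiv:2103.03123, 2021.

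[3] S. Ramasinghe and S. Lucey, "Beyond periodicity: Towards a unifying framework for activations in coordinate-MLPs," *ECCV*, 2022.

[4] S. Sanjeet, S. Hosseinalipour, J. Xiong, M. Fujita, and B. D. Sahoo, "Breaking the barriers of one-to-one usage of implicit neural representation in image compression: A linear combination approach with performance guarantees," arXiv:2409.13117, 2024.

[5] W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg, "A deep neural network's loss surface contains every low-dimensional pattern," arXiv:1912.07559, 2019.

[6] V. Dwaracherla, X. Lu, M. Ibrahimi, I. Osband, Z. Wen, and B. Van Roy, "Hypermodels for exploration," arXiv:2006.07464, 2020.

[7] S. Zhang, "Sharp approximation rates for neural networks with affine latent parameterizations," arXiv:2608.31157, 2026.

[8] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

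[9] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," *Adv. Math.*, vol. 376, 2021.

[10] M. Dehn, "Ueber den Rauminhalt," *Math. Ann.*, vol. 55, pp. 465–478, 1901.

[11] P. McMullen, "The polytope algebra," *Adv. Math.*, vol. 78, pp. 76–130, 1989.

[12] G. Kiss and M. Laczkovich, "Linear functional equations, differential operators and spectral synthesis," *Aequationes Math.*, vol. 89, pp. 301–328, 2015.

[13] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[14] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[15] É. Borel, "Sur les zéros des fonctions entières," *Acta Math.*, vol. 20, pp. 357–396, 1897.

[16] L.-H. Lim, M. Michałek, and Y. Qi, "Best $k$-layer neural network approximations," arXiv:1907.01507, 2019.

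[17] J. Kranz, D. Gallon, S. Dereich, and A. Jentzen, "SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures," arXiv:2505.09572, 2025.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[19] L. van den Dries, A. Macintyre, and D. Marker, "Logarithmic-exponential power series," *J. London Math. Soc.*, vol. 56, pp. 417–434, 1997.
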